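# A Direct Analysis of Decentralized Gradient Tracking for Continuous DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a simpler proof of the two main theorems of Xie et al. (2019) on monotone DR-submodular maximization over a network. The theorems state that Frank-Wolfe with gradient tracking comes within $\epsilon$ of a $(1-1/e)$ fraction of the optimum in $\mathcal O(1/\epsilon)$ communication rounds with exact gradients, and in $\tilde{\mathcal O}(1/\epsilon)$ rounds with stochastic gradients. The known proof controls the average of the gradient surrogates and their disagreement separately, once for each setting. We replace these four estimates by one identity and the triangle inequality. The proof is self-contained and recovers the published constants for every number of iterations.

## 1 Introduction

This paper concerns a network of $n$ nodes that cooperate to solve

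$$\max_{\mathbf x\in\mathcal C}F(\mathbf x),\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{1}$$

Here $\mathcal C$ is compact and convex, and $F_i$ is a monotone DR-submodular function known only to node $i$. We write $\mathbf x^*$ for a maximizer. Every node must find a feasible point of value above $(1-1/e)F(\mathbf x^*)-\epsilon$ while communicating only with its neighbors.

Xie et al. (2019) solve (1) with a deterministic method, DeGTFW, and a stochastic method, DeSGTFW. In both, each node takes Frank-Wolfe steps using a *surrogate* for $\nabla F$. The main task of the analysis is to show that the surrogates are accurate.

The known analysis is indirect in two respects. The **first** is that it passes through the network average of the surrogates. One argument shows that this average is near the global gradient, and another shows that the surrogates are near their average. The **second** is that both estimates are established again for stochastic gradients.

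We avoid the average of the surrogates altogether. The surrogates at time $t$ are a weighted sum of past local gradients, whose weights decay geometrically with age and add up almost to the averaging matrix. A gradient of age $k$ was evaluated within $\mathcal O((k+1)/T)$ of the current average iterate, where $T$ is the number of iterations. We can therefore move all past gradients to that one point and add up the cost. Our contributions are the following.

1. We prove Theorems 1 and 2 of Xie et al. (2019), with their constants, from one bound on the surrogate error (Lemma 2). It needs no recursive inequality for the tracking error and no bound on the step between consecutive local iterates.
2. The bound holds for arbitrary errors in the local gradients, so the stochastic method needs no tracking analysis of its own. Probability enters only through the variance of a sample mean.

As a by-product, the quadratic dependence of the deterministic bound on the inverse spectral gap becomes nearly linear for positive semidefinite weight matrices (Corollary 1). The algorithms are unchanged, and we report no new experiments.

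## 2 Related Work

The proof draws on three lines of work, which we review in turn.

**Continuous Submodular Maximization.** Vondrák (2008) and Calinescu et al. (2011) develop the continuous greedy method, and Bian et al. (2017) extend it to DR-submodular functions. Du (2022) organizes such analyses through Lyapunov functions. Our Lemma 3 uses the standard ascent argument of this literature.

**Distributed Submodular Maximization.** Mokhtari et al. (2018) solve (1) over down-closed sets in $\mathcal O(1/\epsilon^2)$ rounds. The decentralized form of the ascent argument is theirs. So are the feasibility and consensus estimates, which our Lemma 1 extends to two different times. Xie et al. (2019) reduce the number of rounds to $\mathcal O(1/\epsilon)$. Later work uses other algorithms to lower the sample complexity (Gao et al., 2021) or to treat online problems (Zhu et al., 2021; Zhang et al., 2022; Wan et al., 2026). We know of no earlier simplification of the analysis of Xie et al.

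**Gradient Tracking.** The tracking update appears in Di Lorenzo and Scutari (2016), among others. Wai et al. (2017) combine it with Frank-Wolfe and analyze the result as an inexact centralized method. They already treat the average and the disagreement of the surrogates separately.

Unrolling the update and collecting equal gradients is also a known device. Koloskova et al. (2021) use it for unconstrained problems and show that the spectral dependence improves when no eigenvalue is near $-1$. The closest formula to ours is in Alghunaim et al. (2026, proof of Lemma 3), where the gradients are centered at the optimizer. Both papers unroll in order to bound disagreement. What we add is to center the whole history at the *current average iterate*, afresh for each $t$. For Frank-Wolfe steps, this bounds the entire surrogate error at once.

Table 1 compares our proof with the chain of lemmas stated in Section 5 of Xie et al. (2019).

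Table 1: Steps in the two analyses.

| Step | Xie et al. (2019) | This paper |
|---|---|---|
| Location of the iterates | Lemmas 1, 2 | Lemma 1 |
| Average surrogate, deterministic | Lemma 4(a) | not used |
| Surrogate disagreement, deterministic | Lemmas 4(b), 5 | not used |
| Average surrogate, stochastic | Lemma 6 | not used |
| Surrogate disagreement, stochastic | Lemma 7 | not used |
| Direct bound on the surrogate error | not used | Lemma 2 |
| Ascent | Lemma 3 | Lemma 3 |

## 3 Notations and Preliminaries

Vector inequalities and the maximum $\mathbf x\vee\mathbf y$ are taken coordinatewise. The symbol $\|\cdot\|$ is the Euclidean norm on vectors and the spectral norm on matrices.

Given $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^d$, we write $\bar{\mathbf y}$ for their average and $\mathbf Y$ for the $n\times d$ matrix that has them as rows. We measure such matrices by

$$\|\mathbf Y\|_{\rm av}=\Big(\frac1n\sum_{i=1}^n\|\mathbf y_i\|^2\Big)^{1/2}.$$

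This norm satisfies $\|\mathbf A\mathbf Y\|_{\rm av}\le\|\mathbf A\|\,\|\mathbf Y\|_{\rm av}$ for $n\times n$ matrices $\mathbf A$, and $\frac1n\sum_i\|\mathbf y_i\|\le\|\mathbf Y\|_{\rm av}$. The averaging matrix is $\mathbf J=\frac1n\mathbf 1\mathbf 1^\top$, so every row of $\mathbf J\mathbf Y$ is $\bar{\mathbf y}$.

**DR-submodularity.** Each $F_i$ is nonnegative and differentiable on a box $\mathcal X=\{\mathbf x:\mathbf 0\le\mathbf x\le\mathbf u\}$ containing $\mathcal C$. It is DR-submodular, meaning that $\mathbf x\le\mathbf y$ implies $\nabla F_i(\mathbf x)\ge\nabla F_i(\mathbf y)$.

**Monotonicity.** Each $F_i$ is also monotone, meaning that $\mathbf x\le\mathbf y$ implies $F_i(\mathbf x)\le F_i(\mathbf y)$. The two properties pass to $F$, and together they give

$$\mathbf 0\le\nabla F_i(\mathbf x)\le\nabla F_i(\mathbf 0),\qquad\mathbf x\in\mathcal X. \tag{2}$$

**Network Model.** The nodes are the vertices of a connected undirected graph. In one communication round, every node exchanges a message with each neighbor.

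## 4 DeGTFW and DeSGTFW Algorithms

In this section, we recall the two methods of Xie et al. (2019). Both combine messages through a weight matrix $\mathbf W$.

**Assumption 1.** *The matrix $\mathbf W\in\mathbb R_+^{n\times n}$ is symmetric and doubly stochastic, and $W_{ij}=0$ for distinct non-adjacent nodes. Its eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ satisfy $\beta:=\max(|\lambda_2|,|\lambda_n|)<1$.*

It follows that $\mathbf J\mathbf W=\mathbf J$ and $\|\mathbf W\|=\|\mathbf J\|=1$. The spectral theorem gives

$$\|\mathbf W^k-\mathbf J\|\le\beta^k\qquad(k\ge0), \tag{3}$$

with $\beta^0=1$. We express the constants through $b:=\beta/(1-\beta)$, for which

$$\sum_{k\ge1}\beta^k=b,\qquad\frac1{1-\beta}=1+b,\qquad\sum_{k\ge1}k\beta^k=b(1+b). \tag{4}$$

### 4.1 Decentralized Gradient Tracking Frank-Wolfe

Let $\mathbf h_i^{(t)}=\nabla F_i(\mathbf x_i^{(t)})$. Node $i$ starts from $\mathbf x_i^{(1)}=\mathbf 0$ and $\mathbf g_i^{(1)}=\mathbf h_i^{(1)}$. For $t=1,\dots,T$, it uses one communication round to compute

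$$\begin{aligned}
\mathbf d_i^{(t)}&=\sum_jW_{ij}\,\mathbf g_j^{(t)}, &
\mathbf v_i^{(t)}&\in\operatorname*{argmax}_{\mathbf v\in\mathcal C}\langle\mathbf v,\mathbf d_i^{(t)}\rangle,\\
\mathbf x_i^{(t+1)}&=\sum_jW_{ij}\,\mathbf x_j^{(t)}+\frac1T\mathbf v_i^{(t)},\qquad &
\mathbf g_i^{(t+1)}&=\mathbf d_i^{(t)}+\mathbf h_i^{(t+1)}-\mathbf h_i^{(t)}.
\end{aligned}$$

The vector $\mathbf d_i^{(t)}$ is the surrogate, and $\mathbf x_i^{(T+1)}$ is the output. With $\mathbf D^{(0)}=\mathbf H^{(0)}=\mathbf 0$, the updates have the matrix form

$$\mathbf X^{(t+1)}=\mathbf W\mathbf X^{(t)}+\tfrac1T\mathbf V^{(t)},\qquad
\mathbf D^{(t)}=\mathbf W\big(\mathbf D^{(t-1)}+\mathbf H^{(t)}-\mathbf H^{(t-1)}\big). \tag{5}$$

### 4.2 Decentralized Stochastic Gradient Tracking Frank-Wolfe

DeSGTFW performs the same updates, but takes $\mathbf h_i^{(t)}$ to be the mean of $t^2$ fresh independent samples of an unbiased estimator $\tilde\nabla F_i(\mathbf x_i^{(t)})$.

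To cover both methods, we allow the vectors $\mathbf h_i^{(t)}$ to be arbitrary and record their error as

$$\xi_t=\Big(\frac1n\sum_{i=1}^n\big\|\mathbf h_i^{(t)}-\nabla F_i(\mathbf x_i^{(t)})\big\|^2\Big)^{1/2}.$$

## 5 Convergence Analysis

We begin with three lemmas that hold for every run of either method, and then read off the two theorems. Complete proofs are in the **Appendix**. The assumptions are those of Xie et al. (2019), and Assumptions 1–4 are in force throughout.

**Assumption 2.** *The set $\mathcal C$ has diameter $D$, and $R=\max_{\mathbf x\in\mathcal C}\|\mathbf x\|$.*

**Assumption 3.** *For every $i$, $\|\nabla F_i(\mathbf 0)\|\le G$.*

**Assumption 4.** *For every $i$, $\nabla F_i$ is $L$-Lipschitz on $\mathcal X$.*

The first lemma bounds the distance from past local iterates to the current average.

**Lemma 1.** *For $1\le s\le t\le T+1$, we have $\mathbf x_i^{(s)}\in\frac{s-1}T\mathcal C\subseteq\mathcal X$ and*

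$$\|\mathbf X^{(s)}-\mathbf J\mathbf X^{(t)}\|_{\rm av}\le(t-s+1+b)\frac RT. \tag{6}$$

*In particular, every output lies in $\mathcal C$ and satisfies*

$$|F(\mathbf x_i^{(T+1)})-F(\bar{\mathbf x}^{(T+1)})|\le\frac{\sqrt n\,GR}{(1-\beta)T}. \tag{7}$$

The next lemma is the whole tracking analysis. Define

$$\mathbf A_0=\mathbf W,\qquad\mathbf A_k=\mathbf W^{k+1}-\mathbf W^k\quad(k\ge1),\qquad\kappa=\sum_{k\ge0}(k+1+b)\|\mathbf A_k\|.$$

The matrix $\mathbf A_k$ is the weight that the surrogates give to gradients of age $k$. The constant $\kappa$ sums these weights against the distances in (6).

**Lemma 2.** *Fix $1\le t\le T$. Let $\mathbf Z$ have rows $\nabla F_i(\bar{\mathbf x}^{(t)})$, so that every row of $\mathbf J\mathbf Z$ is $\nabla F(\bar{\mathbf x}^{(t)})$. Then*

$$\mathbf D^{(t)}-\mathbf J\mathbf Z=(\mathbf W^t-\mathbf J)\mathbf Z+\sum_{k=0}^{t-1}\mathbf A_k\big(\mathbf H^{(t-k)}-\mathbf Z\big). \tag{8}$$

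*Consequently, the surrogate error $\mathcal E_t:=\|\mathbf D^{(t)}-\mathbf J\mathbf Z\|_{\rm av}$ satisfies*

$$\mathcal E_t\le\frac{\kappa LR}T+\rho_t,\qquad\rho_t:=\beta^tG+\sum_{k=0}^{t-1}\|\mathbf A_k\|\,\xi_{t-k}. \tag{9}$$

*Moreover, $\sum_{k\ge0}\|\mathbf A_k\|\le1+2b$ and $\kappa\le1+3b+4b^2$.*

Inserting (9) into the continuous greedy argument gives a guarantee common to both methods.

**Lemma 3.** *Every run satisfies*

$$F(\bar{\mathbf x}^{(T+1)})\ge\Big(1-\frac1e\Big)\Big(F(\mathbf x^*)-\frac{\kappa LRD+LR^2/2}T\Big)-\frac DT\sum_{t=1}^T\big(\beta^tG+(1+2b)\xi_t\big). \tag{10}$$

### 5.1 Analysis of DeGTFW

Setting $\xi_t=0$ in (10) yields the first main theorem.

**Theorem 1** (Xie et al., 2019, Theorem 1). *Under Assumptions 1–4, for every $T\ge1$, DeGTFW satisfies*

$$F(\bar{\mathbf x}^{(T+1)})\ge\Big(1-\frac1e\Big)F(\mathbf x^*)-\frac1T\Big(\frac{LRD+\beta GD}{1-\beta}+\frac{3\beta LRD}{(1-\beta)^2}+\frac{LR^2}2\Big). \tag{11}$$

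*Moreover, $\mathcal O(1/\epsilon)$ communication rounds and $\mathcal O(1/\epsilon)$ gradient evaluations per node suffice for all outputs, and their average, to have value above $(1-1/e)F(\mathbf x^*)-\epsilon$.*

The factor $(1-\beta)^{-2}$ comes only from the estimate of $\kappa$, which improves when $\mathbf W$ has no negative eigenvalues. Neither theorem depends on this refinement.

**Corollary 1.** *If $\mathbf W$ is also positive semidefinite, then DeGTFW satisfies*

$$F(\bar{\mathbf x}^{(T+1)})\ge\Big(1-\frac1e\Big)F(\mathbf x^*)-\frac1T\Big(\frac{\big(3+\log\frac2{1-\beta}\big)LRD+\beta GD}{1-\beta}+\frac{LR^2}2\Big).$$

### 5.2 Analysis of DeSGTFW

The stochastic method requires the usual variance bound.

**Assumption 5.** *At every point $\mathbf x$ where it is queried, the estimator is unbiased and satisfies $\mathbb E\|\tilde\nabla F_i(\mathbf x)-\nabla F_i(\mathbf x)\|^2\le\sigma^2$.*

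Xie et al. write this condition for $\mathbf x\in\mathcal C$, which covers all queries when $\mathbf 0\in\mathcal C$. When $\mathbf 0\notin\mathcal C$, their condition must also be read as above, since their Lemma 6 at $t=1$ already bounds the sampling error at the origin.

Taking expectations in (10) yields the second main theorem.

**Theorem 2** (Xie et al., 2019, Theorem 2). *Let $t_0$ be the least positive integer with $\beta\le(1+1/t_0)^{-2}$, and put*

$$\tilde M=t_0\max\Big\{\beta\Big(\sqrt{\sigma^2+G^2}+\frac{2(\sigma+LR)}{1-\beta}\Big),\ 2\sigma+\frac{3LR}{1-\beta}\Big\}.$$

*Under Assumptions 1–5, for every $T\ge1$, DeSGTFW satisfies*

$$\mathbb E\,F(\bar{\mathbf x}^{(T+1)})\ge\Big(1-\frac1e\Big)F(\mathbf x^*)-\frac{\log T+1}T(\sigma+\tilde M)D-\frac1T\Big(\frac{LRD}{1-\beta}+\frac{LR^2}2\Big). \tag{12}$$

*Moreover, $\tilde{\mathcal O}(1/\epsilon)$ communication rounds and $\tilde{\mathcal O}(1/\epsilon^3)$ stochastic gradients per node suffice for all outputs, and their average, to have expected value above $(1-1/e)F(\mathbf x^*)-\epsilon$. Here $\tilde{\mathcal O}$ hides powers of $\log(1/\epsilon)$.*

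The quantities $t_0$ and $\tilde M$ play no part in the convergence argument. We use them only to put the bound in its published form.

## 6 Conclusion

In this paper, we derived the guarantees of DeGTFW and DeSGTFW from the single identity (8), which compares all past local gradients with those at the current average iterate. This removes the separate study of the average and the disagreement of the surrogates. It also treats exact and stochastic gradients together, with no loss in the constants.

## Appendix

### A.1 Proof of Lemma 1

The first recursion in (5) gives

$$\mathbf X^{(s)}=\frac1T\sum_{r=1}^{s-1}\mathbf W^{s-1-r}\mathbf V^{(r)}.$$

Each row of $\mathbf W^{s-1-r}\mathbf V^{(r)}$ is a convex combination of points of $\mathcal C$. Hence $\mathbf x_i^{(s)}\in\frac{s-1}T\mathcal C\subseteq\mathcal X$. Since $\mathbf J\mathbf W=\mathbf J$, the same formula gives

$$\mathbf X^{(s)}-\mathbf J\mathbf X^{(t)}=\frac1T\sum_{r=1}^{s-1}(\mathbf W^{s-1-r}-\mathbf J)\mathbf V^{(r)}-\frac1T\sum_{r=s}^{t-1}\mathbf J\mathbf V^{(r)}.$$

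Now (6) follows from (3), (4) and $\|\mathbf V^{(r)}\|_{\rm av}\le R$.

Taking $s=t=T+1$ shows that each output is within $\sqrt n(1+b)R/T$ of the average. This implies (7), because $F$ is $G$-Lipschitz by (2) and Assumption 3. ∎

### A.2 Proof of Lemma 2

Unroll the second recursion in (5) and collect the coefficient of each $\mathbf H^{(s)}$:

$$\mathbf D^{(t)}=\sum_{s=1}^t\mathbf W^{t-s+1}\big(\mathbf H^{(s)}-\mathbf H^{(s-1)}\big)=\sum_{k=0}^{t-1}\mathbf A_k\mathbf H^{(t-k)}.$$

The weights telescope to $\sum_{k=0}^{t-1}\mathbf A_k=\mathbf W^t$, which proves (8).

By (2) and (3), the first term on the right of (8) has norm at most $\beta^tG$. By Assumption 4 and (6),

$$\|\mathbf H^{(t-k)}-\mathbf Z\|_{\rm av}\le\xi_{t-k}+L\|\mathbf X^{(t-k)}-\mathbf J\mathbf X^{(t)}\|_{\rm av}\le\xi_{t-k}+(k+1+b)\frac{LR}T.$$

The triangle inequality in (8) now gives (9).

Finally, $\|\mathbf A_0\|=1$, and (3) gives $\|\mathbf A_k\|\le(1+\beta)\beta^k$ for $k\ge1$. By (4), $\sum_k\|\mathbf A_k\|\le1+2b$. Using (4) and $(1+\beta)(1+b)=1+2b$, we also get

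$$\kappa\le1+b+2b(1+\beta)(1+b)=1+3b+4b^2.\qquad∎$$

### A.3 Proof of Lemma 3

Fix $t$, and put $\mathbf x=\bar{\mathbf x}^{(t)}$, $\mathbf p=\nabla F(\mathbf x)\ge\mathbf 0$ and $\mathbf y=\mathbf x\vee\mathbf x^*\in\mathcal X$. We have $\mathbf 0\le\mathbf y-\mathbf x\le\mathbf x^*$, and $\nabla F\le\mathbf p$ on the segment from $\mathbf x$ to $\mathbf y$. Together with monotonicity, this gives

$$F(\mathbf x^*)-F(\mathbf x)\le F(\mathbf y)-F(\mathbf x)\le\langle\mathbf p,\mathbf y-\mathbf x\rangle\le\langle\mathbf p,\mathbf x^*\rangle.$$

The choice of $\mathbf v_i^{(t)}$ ensures $\langle\mathbf d_i^{(t)},\mathbf x^*-\mathbf v_i^{(t)}\rangle\le0$, so

$$\langle\mathbf p,\mathbf x^*-\bar{\mathbf v}^{(t)}\rangle\le\frac1n\sum_{i=1}^n\langle\mathbf p-\mathbf d_i^{(t)},\mathbf x^*-\mathbf v_i^{(t)}\rangle\le D\,\mathcal E_t.$$

Since $\bar{\mathbf x}^{(t+1)}=\mathbf x+\bar{\mathbf v}^{(t)}/T$, smoothness gives

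$$F(\bar{\mathbf x}^{(t+1)})\ge F(\mathbf x)+\frac1T\langle\mathbf p,\bar{\mathbf v}^{(t)}\rangle-\frac{LR^2}{2T^2}.$$

Set $\theta=F(\mathbf x^*)-(\kappa LRD+LR^2/2)/T$. The three inequalities and (9) combine to

$$F(\bar{\mathbf x}^{(t+1)})\ge\Big(1-\frac1T\Big)F(\bar{\mathbf x}^{(t)})+\frac\theta T-\frac DT\rho_t.$$

Iterating from $F(\mathbf 0)\ge0$, and using $\rho_t\ge0$, we obtain

$$F(\bar{\mathbf x}^{(T+1)})\ge\Big(1-\Big(1-\frac1T\Big)^T\Big)\theta-\frac DT\sum_{t=1}^T\rho_t.$$

Each $\xi_s$ occurs in $\sum_t\rho_t$ with total weight at most $\sum_k\|\mathbf A_k\|\le1+2b$. If $\theta\ge0$, then (10) follows from $(1-1/T)^T\le1/e$. If $\theta<0$, then (10) holds because its right side is negative and $F\ge0$. ∎

### A.4 Proof of Theorem 1

In (10), use $\xi_t=0$ and $\sum_t\beta^t\le b$. Since $1-1/e\le2/3$,

$$\Big(1-\frac1e\Big)\kappa\le\frac23(1+3b+4b^2)\le1+4b+3b^2=\frac1{1-\beta}+\frac{3\beta}{(1-\beta)^2}.$$

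This proves (11). By (7), each individual output loses only a further $\mathcal O(1/T)$, so $T=\mathcal O(1/\epsilon)$ suffices. A run takes $T$ rounds and $T+1$ gradient evaluations per node. ∎

### A.5 Proof of Theorem 2

Given the past, $\mathbf h_i^{(t)}$ is the mean of $t^2$ independent unbiased samples. Thus $\mathbb E\,\xi_t\le(\mathbb E\,\xi_t^2)^{1/2}\le\sigma/t$, and (10) yields

$$\mathbb E\,F(\bar{\mathbf x}^{(T+1)})\ge\Big(1-\frac1e\Big)F(\mathbf x^*)-\frac{LR^2}{2T}-\frac DT\,S,$$

where

$$S=\frac23\kappa LR+\sum_{t=1}^T\Big(\beta^tG+\frac{(1+2b)\sigma}t\Big).$$

The loss is $\mathcal O((1+\log T)/T)$, and by (7) the same is true at every node. Hence $T=\tilde{\mathcal O}(1/\epsilon)$ rounds suffice, with $\sum_{t=1}^{T+1}t^2=\tilde{\mathcal O}(1/\epsilon^3)$ samples per node.

It remains to compare $S$ with the published constant. The definition of $t_0$ gives $\beta(1+2/t_0)\le1$, that is, $2b\le t_0$. Since $1-3b+4b^2=(1-2b)^2+b\ge0$, we have

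$$\frac23\kappa\le\frac23(1+3b+4b^2)\le1+b+4b^2\le1+b+2t_0b.$$

Bernoulli's inequality and $t_0\ge1$ give

$$\beta^{t-1}\le(1+1/t_0)^{-(t-1)}\le\frac{t_0}{t_0+t-1}\le\frac{t_0}t.$$

Therefore, using $\sum_{t=1}^T1/t\le1+\log T$,

$$\begin{aligned}
S&\le(1+b)LR+2t_0bLR+(1+\log T)(t_0\beta G+\sigma+2b\sigma)\\
&\le\frac{LR}{1-\beta}+(1+\log T)\Big(\sigma+t_0\beta\Big(G+\frac{2(\sigma+LR)}{1-\beta}\Big)\Big)\\
&\le\frac{LR}{1-\beta}+(1+\log T)(\sigma+\tilde M).
\end{aligned}$$

This proves (12). ∎

### A.6 Proof of Corollary 1

Let $q=\sqrt\beta$. For $\lambda\in[0,\beta]$ and $k\ge1$,

$$\lambda^k(1-\lambda)\le q^k(1-\lambda)e^{-k(1-\lambda)/2}\le\frac{2q^k}{ek}\le\frac{q^k}k.$$

The eigenvalues $\lambda_2,\dots,\lambda_n$ lie in $[0,\beta]$, so $\|\mathbf A_k\|\le q^k/k$ for $k\ge1$. Summing over $k$ and using $1/(1-q)\le2/(1-\beta)$, we get

$$\kappa\le(1+b)\Big(1+\log\frac1{1-q}\Big)+\frac q{1-q}\le\frac{3+\log\frac2{1-\beta}}{1-\beta}.$$

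The claim follows from (10) with $\xi_t=0$. ∎
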